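# Decentralized Online Convex Optimization Is Nearly Free Unless the Adversary Knows Where the Data Are

Claude

*Autonomous unpublished manuscript*

## Abstract

In decentralized online convex optimization (D-OCO), $n$ learners on a graph each observe one stream of losses and are evaluated on the sum of all streams. The optimal worst-case regret is known to be $\tilde\Theta(n\rho^{-1/4}\sqrt T)$ for convex functions and $\tilde\Theta(n\rho^{-1/2}\log T)$ for strongly convex functions, where $\rho$ is the spectral gap. The lower bounds use an adversary who knows which stream sits at which node. We determine how the regret depends on this knowledge.

Suppose the adversary has $b$ nats of information about the placement of the streams. Let $r$ be the smallest radius at which every ball contains $\min\{b+1,n\}$ nodes. On every connected graph, the minimax regret is $\tilde\Theta(n\sqrt{rT})$ for convex functions and $\tilde\Theta(nr\log(2T/r))$ for strongly convex functions. These bounds are dimension-free and need no smoothness. They are tight up to constants on expanders and on tori of fixed dimension at least two. In particular, if arbitrary adversarial streams are placed at random once, then with high probability all learners attain the centralized regret up to polylogarithmic factors in $n$, however poorly the graph is connected. For smooth losses, we also remove the spectral gap from the leading term using only gradients and gossip with a prescribed matrix.

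## 1. Introduction

D-OCO is played by $n$ learners on a connected graph $\mathcal G=([n],E)$ of diameter $D$. In round $t$, learner $i$ picks $x_i(t)$ from a convex set $\mathcal K\subseteq\mathbb R^d$, observes a convex function $f_{t,i}$, and communicates with its neighbors. With $f_t=\sum_l f_{t,l}$, its regret is

$$R_{T,i}=\sum_{t=1}^T f_t(x_i(t))-\min_{x\in\mathcal K}\sum_{t=1}^T f_t(x).$$

A learner who sees $f_t$ directly has regret $O(n\sqrt T)$, or $O(n\log T)$ under strong convexity. Wan et al. (2024) showed that decentralization multiplies these rates by $\rho^{-1/4}$ and $\rho^{-1/2}$, up to logarithms of $n$. On a cycle, the two factors are $\sqrt n$ and $n$.

Their hard instance puts uninformative streams on one long arc of the cycle and informative streams elsewhere. If the same streams were placed at random, every learner would probably have an informative stream nearby. So the lower bound leaves open whether the penalty comes from the network itself or from an alignment between the data and the network.

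We show that it comes from the alignment, and we quantify the dependence. Call an oblivious adversary *$b$-informed* if its law is within relative entropy $b$ of a law that is invariant under permutations of the nodes. Arbitrary streams placed uniformly at random have $b=0$. Every oblivious adversary has $b\le\ln n!$, so $b$ refines the usual model and excludes no instance. Let $r(m)$ be the smallest positive radius at which every ball has at least $\min\{m,n\}$ nodes. Our results are the following.

- **The trade-off on every graph.** For $T\ge D$, the minimax regret for convex losses lies between $\Omega(n\sqrt{rT})$ and $O(n\sqrt{rT\log(2D/r)})$, where $r=r(b+1)$. The same parameter governs strongly convex losses.
- **Random placement.** With probability $1-1/n$, all learners simultaneously have regret $O(n\sqrt T\log n)$, or $O(n\log^2 n\log T)$ under strong convexity. The streams may be completely dissimilar and may change arbitrarily over time. The placement is never redrawn.
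- **A gossip algorithm.** For smooth losses and edge weights bounded below, one gradient and one gossip step on $O(d\log n)$ numbers per round give a leading term $\tilde O(n\sqrt{(b+1)T})$.

**Table 1.** Each entry is the factor $\Lambda$ in the rates $n\sqrt{\Lambda T}$ and $n\Lambda\log T$, up to constants. Here $T\ge D^2$ and $m=\min\{b+1,n\}$.

| Graph | Upper bound of Wan et al. | Upper bound (Corollary 1) | Lower bound (Theorem 2) |
|---|---|---|---|
| Any connected graph | $\rho^{-1/2}\log n$ | $r(m)\log(2D/r(m))$ | $r(m)$ |
| Cycle | $n\log n$ | $m\log(2n/m)$ | $m$ |
| Torus of fixed dimension $q\ge2$ | $n^{1/q}\log n$ | $m^{1/q}$ | $m^{1/q}$ |
| Bounded-degree expander | $\log n$ | $\log(1+m)$ | $\log(1+m)$ |

The reason is a balance between two square roots. After $k$ rounds, a learner has heard from at least $\min\{k,n\}$ nodes. Under random placement, it therefore knows a loss of age $k$ to accuracy about $k^{-1/2}$. A delay of $k$ rounds multiplies regret by $k^{1/2}$, so each dyadic scale should cost only a constant factor.

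Two obstacles stand in the way of a proof. First, the usual analysis of delayed feedback adds up the errors $k^{-1/2}$ over all ages, which leaves a polynomial penalty. Second, the same neighbors are used in every round, so the decisions depend on the sample that is supposed to estimate their losses. We handle the first obstacle with temporary concave terms in the objective. We handle the second with an exponential inequality for stable functions of a sample.

## 2. Related Work

### 2.1 D-OCO and Delayed Feedback

Yan et al. (2013) and Hosseini et al. (2013) gave early regret bounds for D-OCO. Wan et al. (2024) obtained nearly optimal worst-case bounds by running accelerated gossip over blocks of rounds. Later work treats unknown delays (Qiu et al., 2026a), exp-concave losses (Qiu et al., 2026b), and compression (Yang et al., 2026). The optimal bounds in the last of these retain the factors $\rho^{-1/4}$ and $\rho^{-1/2}$.

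Random placement does not help an algorithm that freezes its decision for $L$ rounds at a time. Give all nodes the same linear loss, with a fresh random sign in each block. Such an algorithm then has regret $\Omega(n\sqrt{LT})$.

The cost of a fixed delay goes back to Weinberger and Ordentlich (2002). Flaspohler et al. (2021) use hints for feedback that has not yet arrived. Cancelling errors against negative movement terms is familiar from optimistic online learning (Rakhlin and Sridharan, 2013). We need such terms at all time scales simultaneously.

### 2.2 Beyond the Worst Case

For decentralized stochastic gradient descent, Vogels et al. (2022) and Le Bars et al. (2022) explain why the spectral gap can be pessimistic. Berthier et al. (2020) design Jacobi-polynomial gossip that averages well before the network has mixed, and Section 4.3 uses their idea. These papers study fixed objectives or fixed data.

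Random-order online learning (Garber et al., 2020) permutes the rounds, whereas our rounds remain adversarial. Our model is closer to random-partition communication complexity (Chakrabarti et al., 2008). Measuring an adversary's power by information follows Russo and Zou (2016).

**Discussion.** Uniform convergence for Lipschitz convex losses depends on the dimension (Shalev-Shwartz et al., 2009), so we use stability. The tail bounds of Feldman and Vondrák (2019) and Bousquet et al. (2020) lose logarithmic factors. Nguyen-Cung and Nguyen (2026) removed them by interpreting an exponential moment as the expected number of fixed points of a random map. Lemma 4 borrows that interpretation. We need unequal coordinate weights and a random variance term, so we prove the required version in full.

## 3. Preliminaries

Messages are exchanged once per round, after the losses are observed. Thus $x_i(t)$ may depend on $f_{s,l}$ only if $s<t$ and $\mathrm{dist}(i,l)\le t-s$. Message size is unrestricted in Sections 4.1 and 4.2. The lower bounds of Wan et al. use only this propagation delay, so they also hold for unrestricted messages. Section 4.3 restricts communication to gossip.

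The learners know the graph, and $n\ge2$. Norms are Euclidean, $\tilde O$ hides polylogarithmic factors in $n$, and $\bar f_t=f_t/n$.

**Assumption 1.** The set $\mathcal K$ is closed and convex, contains $0$, and lies in the ball of radius $R$ around $0$.

**Assumption 2.** Every local loss is $G$-Lipschitz and $\alpha$-strongly convex on $\mathcal K$, where $\alpha\ge0$.

If $\alpha>0$, Assumption 2 bounds the diameter of $\mathcal K$ by $2G/\alpha$. In that case we take $R\le 2G/\alpha$.

**Definition 1.** An *adversary* is a law $Q$ on arrays $(f_{t,l})$ satisfying Assumption 2, drawn independently of the learners' coins. It is *exchangeable* if it is invariant under permutations of the node index $l$. It is *$b$-informed* if $\mathrm{KL}(Q\|Q_0)\le b$ for some exchangeable adversary $Q_0$.

A *randomly placed instance* fixes arbitrary streams $(F_{t,v})_{t\le T}$ for $v\in[n]$, draws one uniform permutation $\pi$, and sets $f_{t,l}=F_{t,\pi(l)}$. Exchangeable adversaries are exactly the mixtures of such instances.

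Now suppose the streams are chosen after receiving a message about $\pi$ with at most $e^b$ possible values. Let $Q_0$ be the law obtained by replacing the message with a uniformly random one. Then $Q\le e^bQ_0$, so $Q$ is $b$-informed. We take $b$ to be a nonnegative integer, which affects only constants.

Let $W$ be a function of the losses and the coins. The Donsker–Varadhan inequality $\mathbb E_QW\le \mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^W$ and Markov's inequality give

$$\mathbb E_{Q_0}e^W\le2\quad\Longrightarrow\quad \mathbb E_QW\le b+1\quad\text{and}\quad Q_0(W>B)\le2e^{-B}.\tag{1}$$

It suffices to check the hypothesis of (1) on randomly placed instances.

Finally, let $\mathcal B_i(k)$ be the set of nodes within distance $k$ of $i$, and define

$$r_i(m)=\min\{k\ge1:|\mathcal B_i(k)|\ge\min\{m,n\}\},\qquad r(m)=\max_i r_i(m).$$

**Lemma 1.** For positive integers $m$ and $q$, we have $r(m)\le\min\{m,D\}$ and $r(qm)\le3q\,r(m)$.

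## 4. Main Results

We first give the algorithm and its regret bounds, then the lower bounds, and then the gossip variant.

### 4.1 An Algorithm That Revises Its Estimates

We begin with a routine for a single learner, called *follow-the-tentative-leader* (FTTL). Its inputs are a horizon $T'$, a center $c\in\mathcal K$, parameters $h>0$ and $\alpha\ge0$, and integer delays $1\le\tau_0\le\dots\le\tau_J$.

For each round $s\le T'$, it receives continuous $\alpha$-strongly convex estimates $\phi_{s,0},\dots,\phi_{s,J}$ of a target $\phi_s$. The last estimate is exact: $\phi_{s,J}=\phi_s$. Estimate $j$ can be used from round $a_j(s)$ on, where

$$s<a_0(s)\le\dots\le a_J(s),\qquad a_j(s)\le s+\tau_j.$$

Put

$$\Lambda=\sum_{j=0}^J2^{-j}\tau_j,\qquad w_j=\frac{2^{-j}}{4\Lambda},\qquad\lambda_t=h+\alpha\,|\{s:a_0(s)\le t\}|.$$

Let $j(s,t)$ be the largest $j$ with $a_j(s)\le t$. In round $t$, FTTL plays the minimizer $x_t$ over $\mathcal K$ of

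$$\Psi_t(x)=\frac h2\|x-c\|^2+\sum_{s:\,a_0(s)\le t}\phi_{s,j(s,t)}(x)-\sum_{j=0}^J\frac{w_j}2\sum_{s:\,s<t<a_j(s)}\lambda_s\|x-x_s\|^2.\tag{2}$$

Throughout, $s$ ranges over $[T']$. In the analysis, (2) also defines $x_t$ for $t>T'$.

The $j$-th inner sum has at most $\tau_j$ terms, and $\sum_jw_j\tau_j=1/4$. Hence $\Psi_t$ is $\frac34\lambda_t$-strongly convex. Each concave term is removed when the corresponding estimate arrives, and its removal contributes a negative term to the regret.

To state this, write $y_{s,j}=x_{a_j(s)}$ and $\xi_{s,j}=\phi_{s,j}-\phi_s$, and let

$$X_s=\sum_{j<J}\big[\xi_{s,j}(y_{s,j+1})-\xi_{s,j}(y_{s,j})\big],\qquad V_s=\sum_{j<J}2^{-j}\|y_{s,j+1}-y_{s,j}\|^2,\qquad Z_s=X_s-\frac{\lambda_sV_s}{96\Lambda}.$$

**Lemma 2.** For every $u\in\mathcal K$, FTTL satisfies

$$\sum_{s=1}^{T'}\Big[\phi_s(y_{s,0})+\frac{\lambda_s}{16\Lambda}\|y_{s,0}-x_s\|^2-\phi_s(u)\Big]\le\frac h2\|u-c\|^2+\sum_{s=1}^{T'}Z_s.$$

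In the decentralized algorithm, all nodes forward the losses they have seen. Each learner feeds FTTL with averages over samples of doubling size.

> **Algorithm 1** (for learner $i$, with an integer $B\ge1$ and $h>0$)
>
> 1. Let $J\ge0$ be the least integer with $2^{J+1}B\ge n$. Set $\tau_j=r_i(2^{j+1}B)$ for $0\le j\le J$.
> 2. List the nodes as $l_1,\dots,l_n$ in order of distance from $i$.
> 3. Draw $(2^J-1)B$ independent uniform elements of $[n]$. Number the distinct values $1,2,\dots$ in order of first appearance. Let $\nu_k$ be the number given to the value of the $k$-th draw.
> 4. For $j<J$, set $M_j=2^jB$, $I_j=\{(2^j-1)B+1,\dots,(2^{j+1}-1)B\}$, and
> $$\phi_{s,j}=\frac1{M_j}\sum_{k\in I_j}f_{s,l_{\nu_k}}.$$
> Set $\phi_{s,J}=\bar f_s$.
> 5. Run FTTL with $T'=T$, $c=0$, and $a_j(s)=s+\tau_j$.

Since $\nu_k\le k$, every estimate arrives in time. Step 3 turns the nearest nodes into a sample with replacement. Write $\Lambda_i$ for the resulting value of $\Lambda$.

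**Theorem 1.** Under Assumptions 1 and 2, let

$$U=n\Big(\frac{hR^2}2+68\,G^2\Lambda_i\sum_{t=1}^T\frac1{\lambda_t}\Big).$$

Algorithm 1 has the following guarantees.

- (a) Against a $b$-informed adversary with $b+1\le B$, we have $\mathbb E R_{T,i}\le U$.
- (b) Against an exchangeable adversary, $\Pr(R_{T,i}>U)\le2e^{-B}$.
- (c) If $2B\ge n$, then $R_{T,i}\le U$ for every loss sequence.

**Corollary 1.** For $\alpha=0$ and $h=12G\sqrt{\Lambda_iT}/R$,

$$U\le12\,nGR\sqrt{\Lambda_iT}.$$

For $\alpha>0$ and $h=\alpha\Lambda_i$,

$$U\le\frac{70\,nG^2\Lambda_i}{\alpha}\Big(1+\ln\max\Big\{1,\frac T{\Lambda_i}\Big\}\Big).$$

Moreover, $\Lambda_i\le8\,r(B)\log_2(2D/r(B))$.

**Corollary 2.** On every connected graph and against every exchangeable adversary, take $B=\lceil\ln(2n/\delta)\rceil$. With probability at least $1-\delta$,

$$\max_iR_{T,i}=O\Big(nGR\sqrt{T\log n\,\log(n/\delta)}\Big).$$

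For $\alpha>0$, the bound is $O\big(nG^2\alpha^{-1}\log n\,\log(n/\delta)\log(2T)\big)$.

Knowledge of $b$ can be dropped at the price of logarithmic factors and a term independent of $T$.

**Corollary 3.** For convex losses, a single algorithm guarantees, for every $b$ and every $b$-informed adversary,

$$\mathbb ER_{T,i}=O\Big(nGR\Big(\sqrt{r(B^*)\,T\log(2D)}+D\Big)\log n\Big),\qquad B^*=b+2\lceil\ln(2T^2)\rceil.$$

### 4.2 Lower Bounds

With $b$ nats, the adversary can make about $b$ chosen nodes uninformative. Up to the logarithm in Corollary 1, this is the best use of its information.

**Theorem 2.** Fix any connected graph and any $b$. Let $k=r(\min\{b,\lfloor n/2\rfloor\}+1)$, so that $r(b+1)/6\le k\le r(b+1)$. In each case below, there are a node $i$ and a $b$-informed adversary for which every algorithm satisfies the stated bound.

- (a) For $\mathcal K=[-R,R]$ and linear losses,
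$$\mathbb ER_{T,i}\ge\tfrac18\,nGR\sqrt{T\min\{k,T\}}.$$
- (b) For $\mathcal K=[0,R]$ and $\alpha$-strongly convex quadratic losses with $G=\alpha R$,
$$\mathbb ER_{T,i}\ge\frac{nG^2k}{192\,\alpha}\ln\Big(1+\frac T{2k}\Big).$$

On a torus of fixed dimension $q\ge2$, we have $r(m)=\Theta(\min\{m,n\}^{1/q})$. On a bounded-degree expander, $r(m)=\Theta(\log(1+\min\{m,n\}))$. In both cases the series defining $\Lambda_i$ is $O(r(B))$, so Corollary 1 with $B=b+1$ is tight up to constants. For $b\ge n$, it is tight on every graph and gives the worst-case rate $\Theta(n\sqrt{DT})$ for convex losses.

### 4.3 A Gossip Variant

Algorithm 1 forwards whole loss functions. For smooth losses, gradients and gossip suffice. In one *gossip step*, each node $l$ supplies a vector $z_l$, and node $i$ receives only $\sum_lP_{il}z_l$.

**Assumption 3.** The prescribed matrix $P$ is symmetric, doubly stochastic, and supported on $\mathcal G$, with $P_{il}\ge p>0$ on every edge. Every local loss is $\beta$-smooth on $\mathcal K$, with gradients of norm at most $G$.

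We use two primitives.

*Local averaging in $k$ steps.* Starting from $z^0$, set $z^{-1}=-z^0$ and $z^{m+1}=2Pz^m-z^{m-1}$. Output $z^k/(2k+1)=\chi_k(P)z^0$, where

$$\chi_k(\cos\varphi)=\frac{\sin((2k+1)\varphi/2)}{(2k+1)\sin(\varphi/2)}.$$

**Lemma 3.** Each row $\omega$ of $\chi_k(P)-\frac1n\mathbf 1\mathbf 1^\top$ sums to zero and satisfies $\|\omega\|^2\le\sqrt2/(k\sqrt p)$.

*Exact averaging in $2D$ steps.* Group the nodes into layers by distance from a root, and process the layers from the outermost inward. Each node $l$ in the current layer supplies $z_l/\sum_iP_{il}$, with the sum taken over the next layer inward. All other nodes supply zero. The nodes of that inner layer add what they receive to their own values. The root ends with the total and divides it by $n$. An outward sweep distributes the result, with each receiver dividing by its total edge weight to the sending layer.

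> **Algorithm 2** (with an integer $B\ge1$ and $h>0$)
>
> Set $k_j=2^j\lceil B/\sqrt p\rceil$. Let $J\ge0$ be the least integer with $k_J\ge2D$, and put $L=k_J$. Split time into epochs of length $L$. Set $c_1=c_2=0$ and $h_z=h+\alpha L(\lceil z/2\rceil-1)$. In epoch $z$, number the rounds $s=1,\dots,L$ and proceed as follows.
>
> 1. Node $l$ computes $g_{s,l}=\nabla f_{s,l}(c_z)$. Let $\bar g_s$ be the average over nodes.
> 2. For each $j<J$, split the epoch into blocks of length $k_j$. Apply local averaging with $k_j$ steps to each block's gradient sums during the following block.
> 3. Learner $i$ runs a fresh FTTL with horizon $L$, center $c_z$, parameter $h_z$, strong convexity parameter $0$, and $\tau_j=2k_j$. It uses $a_j(s)=k_j(\lceil s/k_j\rceil+1)+1$ and
> $$\phi_{s,j}(x)=\langle\hat g_{s,j},x-c_z\rangle+\frac\beta2\|x-c_z\|^2,$$
> where $\hat g_{s,j}=\sum_l\chi_{k_j}(P)_{il}\,g_{s,l}$ for $j<J$ and $\hat g_{s,J}=\bar g_s$.
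> 4. During epoch $z+1$, compute $\sum_s\bar g_s$ by exact averaging. Let $c_{z+2}$ be the minimizer over $\mathcal K$ of
> $$\Phi_z(x)=\Big\langle\sum_s\bar g_s,\,x-c_z\Big\rangle+\frac{h_z+\beta L}2\|x-c_z\|^2.$$

The blocks are nested, so (2) needs only the block sums from Step 2. Estimates that would arrive after the epoch ends are never computed. Each round uses one gossip step on $(J+1)d$ numbers. We have $J+1\le\log_2(8D)$ and $L\le\max\{k_0,4D\}$.

**Theorem 3.** Suppose Assumptions 1–3 hold and $L$ divides $T$. Then Algorithm 2 satisfies conclusions (a) and (b) of Theorem 1 with the following values of $U$.

For $\alpha=0$ and $h=50(J+1)G\sqrt{k_0T}/R$,

$$U=n\Big(100(J+1)GR\sqrt{k_0T}+\beta LR^2\Big).$$

For $\alpha>0$ and $h=\alpha L$,

$$U=n\Big(\frac{5000\,k_0(J+1)^2G^2(1+\ln T)}\alpha+(\alpha+\beta)LR^2\Big).$$

Consider the cycle with constant edge weights and $B=b+1\le n$. There the leading terms match Theorem 2 up to polylogarithmic factors in $n$. Apart from logarithms, the diameter appears only in an additive term that does not grow with $T$.

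## 5. Theoretical Analysis

### 5.1 Proof of Lemma 1

Connectivity gives $|\mathcal B_i(k)|\ge\min\{k+1,n\}$, which proves the first claim.

The second claim is trivial for $m\ge n$. Otherwise, let $k=r(m)$ and suppose that $\mathcal B_i(3qk)\ne[n]$. Take a shortest path from $i$ to a node outside this ball. The nodes of the path at distances $0,3k,\dots,3(q-1)k$ from $i$ have disjoint balls of radius $k$. These balls lie in $\mathcal B_i(3qk)$, and each has at least $m$ nodes. ∎

### 5.2 Proof of Lemma 2

We use the be-the-leader argument. Strong convexity of $\Psi_t$ gives

$$(\Psi_{t+1}-\Psi_t)(x_{t+1})+\tfrac38\lambda_t\|x_{t+1}-x_t\|^2\le\Psi_{t+1}(x_{t+1})-\Psi_t(x_t).\tag{3}$$

Sum (3) over $1\le t<T'+\tau_J$. We have $\Psi_1(x_1)=0$. At time $T'+\tau_J$, all estimates are exact and all concave terms have been removed. So the right side sums to at most $\frac h2\|u-c\|^2+\sum_s\phi_s(u)$.

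Fix $s$, and write $e_j=\|y_{s,j}-x_s\|^2$. The terms with index $s$ contribute the following to $\sum_t(\Psi_{t+1}-\Psi_t)(x_{t+1})$:

$$\phi_{s,0}(y_{s,0})+\sum_{j=1}^J(\phi_{s,j}-\phi_{s,j-1})(y_{s,j})+\sum_{j=0}^J\frac{w_j\lambda_s}2\big(e_j-\|x_{s+1}-x_s\|^2\big).$$

This expression remains correct when arrival times coincide or equal $s+1$.

Since $\xi_{s,J}=0$, the first two terms add up to $\phi_s(y_{s,0})-X_s$. Since $\sum_jw_j\le1/4$, the multiple of $\|x_{s+1}-x_s\|^2$ is absorbed by the second term of (3). Finally,

$$V_s\le\sum_{j<J}2^{1-j}(e_j+e_{j+1})\le6\sum_{j=0}^J2^{-j}e_j,$$

and therefore

$$\sum_j\frac{w_j\lambda_s}2e_j=\frac{\lambda_s}{8\Lambda}\sum_j2^{-j}e_j\ge\frac{\lambda_s}{16\Lambda}e_0+\frac{\lambda_s}{96\Lambda}V_s.$$

Summing over $s$ and rearranging proves the lemma. ∎

We will combine Lemma 2 with the following consequence of Young's inequality, valid for any $G$-Lipschitz $f$:

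$$f(x_s)\le f(y_{s,0})+\frac{\lambda_s}{16\Lambda}\|y_{s,0}-x_s\|^2+\frac{4G^2\Lambda}{\lambda_s}.\tag{4}$$

### 5.3 Proof of Theorem 1

The probabilistic step rests on the next lemma, which is proved in Section 5.4.

**Lemma 4.** Let $\gamma_1,\dots,\gamma_m>0$. For $S,S'\in[n]^m$, define $\Delta(S,S')=\sum_k\gamma_k\mathbf 1\{S_k\ne S'_k\}$. Suppose that real functions $\psi_k(v;S)$ satisfy

$$|\psi_k(v;S)-\psi_k(v;S')|\le\eta_k\Delta(S,S')$$

for all $k\in[m]$, $v\in[n]$ and $S,S'$. If $\kappa=2\sum_k\eta_k\gamma_k<1$, then for uniform $S$,

$$\mathbb E\prod_{k=1}^m\frac{e^{\psi_k(S_k;S)}}{\frac1n\sum_ve^{\psi_k(v;S)}}\le\frac1{1-\kappa}.$$

Write $\Lambda=\Lambda_i$ and $\Gamma=G^2\Lambda\sum_{t\le T}1/\lambda_t$. Lemma 2 and (4) give

$$R_{T,i}/n\le\tfrac12hR^2+4\Gamma+\sum_{s=1}^TZ_s.\tag{5}$$

If $2B\ge n$, then $J=0$ and every $Z_s$ vanishes. All three claims follow in this case. So assume $J\ge1$, and fix a randomly placed instance $f_{t,l}=F_{t,\pi(l)}$.

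**The sample.** Let $S_k=\pi(l_{\nu_k})$. Given the pattern $(\nu_k)$, the distinct values drawn in Step 3 form a uniform sequence of distinct elements of $[n]$. So do $\pi(l_1),\pi(l_2),\dots$. Hence the $S_k$ are independent and uniform.

The function $\bar f_s$ does not depend on $\pi$. Every $x_t$ is therefore a deterministic function of $S$.

**Stability.** Set $\gamma_k=\tau_{j+1}/M_j$ for $k\in I_j$. We claim that, for all $t$, $S$ and $S'$,

$$\lambda_t\|x_t(S)-x_t(S')\|\le4G\Delta(S,S').\tag{6}$$

We use induction on $t$, with primes marking quantities computed from $S'$.

At most $\tau_{j+1}$ estimates of level $j<J$ occur in $\Psi_t$. So the estimates contribute a $2G\Delta$-Lipschitz function to $\Psi_t-\Psi'_t$. The concave terms contribute an affine function. By the induction hypothesis, its gradient has norm at most $\sum_jw_j\tau_j\cdot4G\Delta=G\Delta$.

Adding the strong convexity inequalities for the two minimizers gives

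$$\tfrac34\lambda_t\|x_t-x'_t\|^2\le(\Psi_t-\Psi'_t)(x'_t)-(\Psi_t-\Psi'_t)(x_t)\le3G\Delta\|x_t-x'_t\|.$$

This proves (6).

**One round.** Fix $s$, and let $\theta_s=\lambda_sB/(64G^2\Lambda)$. For $k\in I_j$, define

$$\psi_k(v;S)=\frac{\theta_s}{M_j}\big[F_{s,v}(y_{s,j+1})-F_{s,v}(y_{s,j})\big].$$

Since $\lambda_t$ is nondecreasing, (6) lets us take $\eta_k=8\theta_sG^2/(M_j\lambda_s)$ in Lemma 4. Then

$$\kappa=\frac{16\theta_sG^2}{\lambda_s}\sum_{j<J}\frac{\tau_{j+1}}{2^jB}\le\frac{32\theta_sG^2\Lambda}{\lambda_sB}=\frac12.$$

By the definition of $X_s$,

$$\sum_k\Big[\psi_k(S_k;S)-\frac1n\sum_v\psi_k(v;S)\Big]=\theta_sX_s.$$

Also $|\psi_k(v;S)|\le\theta_sG\|y_{s,j+1}-y_{s,j}\|/M_j$ for $k\in I_j$. For each fixed $S$, Hoeffding's lemma applied to a uniform $v$ yields

$$\sum_k\Big[\ln\Big(\frac1n\sum_ve^{\psi_k(v;S)}\Big)-\frac1n\sum_v\psi_k(v;S)\Big]\le\frac{\theta_s^2G^2V_s}{2B}=\frac{\theta_s\lambda_sV_s}{128\Lambda}.$$

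The product in Lemma 4 is thus at least $e^{\theta_sZ_s}$. It follows that $\mathbb Ee^{\theta_sZ_s}\le2$.

**All rounds.** We have $\sum_s1/\theta_s=64\Gamma/B$. So $\frac B{64\Gamma}\sum_sZ_s$ is a convex combination of the variables $\theta_sZ_s$. By Jensen's inequality and (5), the variable

$$W=\frac B{64\Gamma}\Big(\frac{R_{T,i}}n-\frac{hR^2}2-4\Gamma\Big)$$

satisfies $\mathbb Ee^W\le2$. No independence between rounds is needed. The variable $W$ is an increasing affine function of $R_{T,i}$, and it equals $B$ when $R_{T,i}=U$. Parts (a) and (b) now follow from (1). ∎

### 5.4 Proof of Lemma 4

Let $\zeta_{k,v}$ be independent standard Gumbel variables. Define a random map $Y:[n]^m\to[n]^m$ by

$$Y_k(S)=\arg\max_v\{\psi_k(v;S)+\zeta_{k,v}\}.$$

Ties have probability zero. For each fixed $S$, the coordinates $Y_k(S)$ are independent, and $\Pr(Y_k(S)=v)$ is proportional to $e^{\psi_k(v;S)}$. Hence the expectation in the lemma equals $\sum_S\Pr(Y(S)=S)$.

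We show that, given $Y(S)=S$, another fixed point exists with probability at most $\kappa$. This suffices, because it implies

$$(1-\kappa)\sum_S\Pr(Y(S)=S)\le\sum_S\Pr(S\text{ is the only fixed point})\le1.$$

Fix $S$, and let $\sigma_k=\Pr(Y_k(S)=S_k)$. Lowering the score of $S_k$ by $x\ge0$ shows that it wins by a margin greater than $x$ with probability

$$\frac{\sigma_ke^{-x}}{\sigma_ke^{-x}+1-\sigma_k}\ge\sigma_k(1-x).$$

Now condition on $Y(S)=S$. The $m$ winning margins are independent, and each is at most $x$ with probability at most $x$. So we may couple them with independent uniform variables $u_k\in[0,1]$ such that the $k$-th margin is at least $u_k$.

Suppose that $S'\ne S$ is also a fixed point, and let $x=\Delta(S,S')>0$. Wherever $S'_k\ne S_k$, the winner has changed, so the margin is at most $2\eta_kx$. Therefore

$$H(x):=\frac1x\sum_k\gamma_k\mathbf 1\{u_k\le2\eta_kx\}\ge1.$$

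Let $x$ decrease through the finitely many positive values of $\Delta$. An indicator that equals one at $x$ remains one at $x'<x$ with conditional probability

$$\frac{\min\{1,2\eta_kx'\}}{\min\{1,2\eta_kx\}}\ge\frac{x'}x.$$

So $H$ is a nonnegative submartingale along this sequence. Moreover, $\mathbb EH(x)\le\kappa$ for every $x$. Doob's maximal inequality gives $\Pr(\max_xH(x)\ge1)\le\kappa$, as required. ∎

### 5.5 Proof of Corollaries 1, 2 and 3

**Corollary 1.** If $\alpha=0$, then $\lambda_t=h$, and the bound follows from $6+68/12\le12$.

If $\alpha>0$, then $\Lambda_i\ge\tau_0$ gives $\lambda_t\ge\alpha\max\{\Lambda_i,t\}$ for $t\le T$. Hence

$$\sum_{t\le T}\frac1{\lambda_t}\le\frac{1+\ln\max\{1,T/\Lambda_i\}}\alpha.$$

Also $hR^2/2\le2G^2\Lambda_i/\alpha$, and the second bound follows.

Write $r=r(B)$. Lemma 1 gives $2^{-j}\tau_j\le\min\{6r,2^{-j}D\}$. The indices $j<\log_2(D/r)$ contribute at most $6r\log_2(2D/r)$ to $\Lambda_i$. The remaining indices contribute at most $2r$. ∎

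**Corollary 2.** Since $\tau_j\le2^{j+1}B$, we have $\Lambda_i\le2B\lceil\log_2n\rceil$. Apply Theorem 1(b), Corollary 1, and a union bound over the learners. ∎

**Corollary 3.** In phase $k=0,1,\dots$, the learner runs a fresh copy of Algorithm 1 with $B=2^k$, tuned for horizon $T$. Let $U_k$ be the corresponding convex bound in Corollary 1.

Each global loss is known after at most $D$ rounds. The learner ends the phase as soon as it finds an initial segment of the phase with regret above $U_k$. Thus phase $k$ contributes at most $U_k+2nGRD$ to the total regret. By Theorem 1(c), there are at most $\lceil\log_2n\rceil$ phases.

Apply Theorem 1(b) to each of the at most $T^2$ intervals of rounds. Under $Q_0$, phase $k$ is ended with probability at most $2T^2e^{-2^k}$. For $2^k\ge B^*$, this is at most $e^{-2^{k-1}}$. Now apply (1) to $2^{k-1}$ times the indicator of this event. Under $Q$, its probability is at most $2B^*/2^k$.

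By Lemma 1 and Corollary 1,

$$U_k=O\Big(nGR\sqrt{\lceil2^k/B^*\rceil\,r(B^*)\,T\log(2D)}\Big).$$

The $O(\log n)$ phases with $2^k\le2B^*$ give the stated bound. The expected contributions of the later phases are bounded by a geometric series. ∎

### 5.6 Proof of Theorem 2

We adapt the block construction of Wan et al. (2024), which builds on Abernethy et al. (2008) and Hazan and Kale (2014).

Let $m=\min\{b,\lfloor n/2\rfloor\}$, and choose $i$ with $r_i(m+1)=k$. Either $m=b$ or $2(m+1)>n$. In both cases, Lemma 1 gives $r(b+1)\le6k$. Put $\mathcal S=\mathcal B_i(k-1)$ if $k\ge2$, and $\mathcal S=\emptyset$ otherwise. Then $|\mathcal S|\le m$.

Split time into blocks of length $k$, with the last one possibly shorter. Under $Q_0$, each node is independently declared *active* with probability $1/2$, once and for all. Active nodes share a random loss that is constant within each block. Inactive nodes have a fixed loss. This law is exchangeable.

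Let $Q$ be $Q_0$ conditioned on all nodes of $\mathcal S$ being inactive. Then $\mathrm{KL}(Q\|Q_0)\le m\ln2\le b$. The number $N$ of active nodes satisfies $\mathbb E_QN\ge n/4$.

During a block, learner $i$ can see losses from that block only at nodes of $\mathcal S$. So its decisions are functions of the active set, the earlier blocks, and the coins.

**(a)** Inactive nodes have loss $0$. Active nodes have loss $\varepsilon Gx$, with an independent uniform sign $\varepsilon$ for each block. The learner's expected loss is zero.

The block lengths $\ell_z$ satisfy $\sum_z\ell_z^2\ge T\min\{k,T\}/2$. By Khintchine's inequality,

$$\mathbb ER_{T,i}=GR\;\mathbb EN\;\mathbb E\Big|\sum_z\ell_z\varepsilon_z\Big|\ge\frac{nGR}4\sqrt{\frac12\sum_z\ell_z^2}\ge\frac{nGR}8\sqrt{T\min\{k,T\}}.$$

**(b)** Draw $\mu$ uniformly from $[0,1]$. Given $\mu$, draw independent Bernoulli$(\mu)$ variables $\varepsilon_z$. Inactive nodes have loss $\frac\alpha2x^2$. In block $z$, active nodes have loss $\frac\alpha2(x-R\varepsilon_z)^2$.

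Compare with $u=NR\mu/n\in\mathcal K$. Averaging over the current $\varepsilon_z$ gives

$$\mathbb E[f_t(x_i(t))-f_t(u)]=\frac{\alpha n}2\,\mathbb E(x_i(t)-u)^2.$$

After $z-1$ observations, the expected posterior variance of $\mu$ is $1/(6(z+1))$. The active set is independent of $\mu$ and of these observations, and $\mathbb E(N/n)^2\ge1/16$. Hence

$$\mathbb ER_{T,i}\ge\frac{\alpha nR^2}{192}\sum_{t=1}^T\frac1{\lceil t/k\rceil+1}\ge\frac{\alpha nR^2}{192}\sum_{t=1}^T\frac k{t+2k-1}\ge\frac{\alpha nR^2k}{192}\ln\Big(1+\frac T{2k}\Big).$$

Substituting $G=\alpha R$ completes the proof. ∎

### 5.7 Proof of Lemma 3

We have $\chi_k(1)=1$, so each row sums to zero. For $x\in[-1,1]$, the trigonometric formula gives

$$|\chi_k(x)|\le1,\qquad(1-x)\chi_k(x)^2\le\frac2{(2k+1)^2}.$$

Take a unit vector $z$, and set $u=(\chi_k(P)-\frac1n\mathbf 1\mathbf 1^\top)z$. Then $u\perp\mathbf 1$, $\|u\|\le1$, and

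$$p\sum_{\{l,l'\}\in E}(u_l-u_{l'})^2\le u^\top(I-P)u\le\frac2{(2k+1)^2}.$$

We finish with the standard path argument for Nash inequalities. Changing signs if necessary, assume $u_i\ge0$. Take a simple path from $i$ to a node where $u\le0$. Let $v_0,v_1,\dots$ be the positive parts of $u$ along this path. By Cauchy–Schwarz,

$$u_i^2=\sum_m(v_m-v_{m+1})(v_m+v_{m+1})\le\sqrt{\frac2{p(2k+1)^2}}\cdot2\|u\|\le\frac{\sqrt2}{k\sqrt p}.$$

Maximizing over $z$ bounds the norm of row $i$. ∎

### 5.8 Proof of Theorem 3

Here $\Lambda=2k_0(J+1)$. The arrival times are nondecreasing in $j$ and satisfy $s<a_j(s)\le s+2k_j$, so Lemma 2 applies in each epoch.

**One epoch.** Smoothness gives $\bar f_s(x)\le\bar f_s(c_z)+\phi_s(x)$. The errors $\xi_{s,j}$ are affine, so Young's inequality yields

$$Z_s\le\frac{24\Lambda}{h_z}\sum_{j<J}2^j\|\hat g_{s,j}-\bar g_s\|^2.$$

Use (4), and apply Lemma 2 with comparator $c_{z+2}$. This gives

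$$\sum_s[\bar f_s(x_s)-\bar f_s(c_z)]\le\Phi_z(c_{z+2})+\mathcal E_z,\qquad\mathcal E_z=\sum_s\Big(\frac{4G^2\Lambda}{h_z}+Z_s\Big).$$

Let $H_z=h_z+\beta L$. For any $u\in\mathcal K$, we have $\Phi_z(c_{z+2})\le\Phi_z(u)-\frac{H_z}2\|u-c_{z+2}\|^2$. Together with strong convexity of the losses, this gives

$$\sum_s[\bar f_s(x_s)-\bar f_s(u)]\le\frac{H_z-\alpha L}2\|u-c_z\|^2-\frac{H_z}2\|u-c_{z+2}\|^2+\mathcal E_z.$$

Since $H_{z+2}-\alpha L=H_z$, the distance terms telescope separately over odd and even epochs.

Let $z(t)$ be the epoch of round $t$, and define

$$A^2=G^2\sum_{t=1}^T\frac1{h_{z(t)}},\qquad Y_j^2=\sum_{t=1}^T\frac{\|\hat g_{t,j}-\bar g_t\|^2}{h_{z(t)}}.$$

We obtain

$$R_{T,i}/n\le(h+\beta L)R^2+4\Lambda A^2+24\Lambda\sum_{j<J}2^jY_j^2.\tag{7}$$

**Concentration.** Fix a randomly placed instance. The centers $c_z$ are computed from exact averages, so they do not depend on $\pi$. For each stream $v$, concatenate the vectors $h_{z(t)}^{-1/2}\nabla F_{t,v}(c_{z(t)})$ over $t$. This gives a fixed vector $\mathbf g_v$ of norm at most $A$. Then

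$$Y_j=\Big\|\sum_l\omega_l\,\mathbf g_{\pi(l)}\Big\|,$$

where, by Lemma 3, $\sum_l\omega_l=0$ and $\|\omega\|^2\le\sigma_j^2:=\sqrt2\,2^{-j}/B$.

Centering the vectors $\mathbf g_v$ and expanding the square gives $\mathbb EY_j^2\le\frac n{n-1}A^2\sigma_j^2\le2A^2\sigma_j^2$.

Next, reveal the values $\pi(l)$ in decreasing order of $|\omega_l|$. Two choices for the next value $\pi(l)$ can be coupled by a transposition with a later position. This changes $Y_j$ by at most $4A|\omega_l|$. So the corresponding increment of the Doob martingale lies in an interval of that length. The Azuma–Hoeffding inequality gives

$$\Pr\big(Y_j>\sqrt2A\sigma_j+x\big)\le\exp\Big(-\frac{x^2}{8A^2\sigma_j^2}\Big).$$

Therefore $W_j=(Y_j-\sqrt2A\sigma_j)_+^2/(16A^2\sigma_j^2)$ satisfies $\Pr(W_j>w)\le e^{-2w}$, and hence $\mathbb Ee^{W_j}\le2$. Moreover,

$$2^jY_j^2\le\frac{\sqrt2A^2}B(4+32W_j).$$

Let $W$ be the average of the $W_j$ over $j<J$, with $W=0$ if $J=0$. Jensen's inequality gives $\mathbb Ee^W\le2$. By (1), we may replace $W$ by $B$, either in expectation for (a) or with probability at least $1-2e^{-B}$ for (b). Since $36\sqrt2\le51$, the bound (7) becomes

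$$(h+\beta L)R^2+(4+1224J)\Lambda A^2\le(h+\beta L)R^2+2500\,k_0(J+1)^2A^2.$$

For $\alpha=0$, substitute $A^2=G^2T/h$. For $\alpha>0$, we have $h_z=\alpha L\lceil z/2\rceil$, so $A^2\le2G^2(1+\ln T)/\alpha$. These give the two stated bounds. ∎

## 6. Conclusion

Against an adversary with $b$ nats of information about the placement of the data, the network acts like a feedback delay of $r(b+1)$ rounds, up to a logarithmic factor. This is the time a learner needs to hear from $b+1$ nodes. The known worst-case penalties correspond to one end of this scale. At the other end, a single random placement makes every connected graph nearly as good as a centralized learner.

Three limitations remain. On graphs with linear volume growth, such as cycles, our upper and lower bounds on the effective delay differ by a factor of order $\log(2D/r)$. For nonsmooth losses, our algorithm forwards whole functions, and we do not know whether messages of size $\tilde O(d)$ can give the same dimension-free rate. Finally, the improvements concern oblivious adversaries. An adversary who watches the decisions may learn the placement over time.
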